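\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dr}{\mathsf d}
\newcommand{\qv}{\mathsf v}
\newcommand{\ec}{\overline{e^c}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for the Survival of Relative Arbitrage\\ in a Mean Field System with Power-Law Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

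\begin{document}
\maketitle

\begin{abstract}
This paper asks when relative arbitrage survives its exploitation by a continuum of competing investors whose holdings move volatility. We study the mean field game of Yang and Ichiba with any number of stocks, scale-invariant coefficients, unconstrained portfolios and mutually compatible targets. The variance of a small stock is asymptotically proportional to $\mu^{-p}\xi^{-q}$, where $\mu$ is its market weight and $\xi$ is the investors' active holding, subject to a floor and to saturation at very large holdings. For $0<p\le2$ and $q\ge p-2$, apart from the segment $q=p>1$, we prove that a strong equilibrium exists if and only if $q\le p/2$. In that case there is an equilibrium in which every investor beats the market surely, and it is unique if volatility reacts only to market weights and active holdings. For $p/2<q<p$ the nonlinear Cauchy problem of optimal arbitrage has a classical solution and the market admits relative arbitrage, yet there is no equilibrium, even a path-dependent one. The obstruction is that, under the F\"ollmer measure, the crowd's hedging drives a market weight to zero exactly at the terminal time. For $p=0$ and $-2\le q<0$, a market that is free of relative arbitrage when investors hold the index has a continuum of equilibria in which they create the arbitrage that they exploit.
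\end{abstract}

\section{Introduction}

A relative arbitrage is a portfolio that outperforms the market over a fixed horizon with probability one. Stochastic Portfolio Theory \cite{F02} shows that such portfolios exist when small stocks are volatile enough \cite{FK05,BF08}. Fernholz and Karatzas \cite{FK10} identified the cheapest one through the smallest nonnegative solution of a linear Cauchy problem. However, an opportunity of this kind attracts investors, and their trading changes the volatility that created it. Yang and Ichiba \cite{YI} model this loop as a mean field game. The market coefficients depend on aggregate holdings, and each investor seeks the least capital that surely meets a benchmark made of the market and the peers. The basic question about this game is whether relative arbitrage can persist in equilibrium.

In this work we answer that question for power-law feedback. Let $\mu_i$ be the market weight of stock $i$, and let $\xi_i$ be the investors' holding of it in excess of an index holding. We consider scale-invariant markets in which the variance of a small, heavily held stock behaves like $\mu_i^{-p}\xi_i^{-q}$, with $0\le p\le2$ and $q\ge p-2$. Here $p$ measures the size effect, and $q$ measures how strongly crowding damps it. Under the precise hypotheses in Assumptions~\ref{a1}--\ref{a3}, the outcome does not depend on the number of stocks, the horizon, the correlations or the investors' preferences:
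\begin{center}
\begin{tabular}{lll}
\toprule
Exponents & Strong equilibria & Theorem\\
\midrule
$p>0$, \ $q\le p/2$ & one exists, and it is a relative arbitrage & \ref{main}\\
$p/2<q<p$ & none, although the Cauchy problem is solvable & \ref{main}, \ref{pin}\\
$q\ge p>0$, except $q=p>1$ & none & \ref{main}\\
$p=0$, \ $q<0$ & a continuum, including indexing without arbitrage & \ref{self}\\
\bottomrule
\end{tabular}
\end{center}

Three features separate this problem from optimal arbitrage without feedback. First, solving the nonlinear Cauchy problem is not enough. Its solution must also be the cheapest hedge in the market that it generates. We solve the Cauchy problem for all $q<p$, and show that this second requirement holds only for $q\le p/2$. Second, the threshold is not detected by the boundary behavior before the horizon, which is what tests of Feller or Fichera type examine. It separates recurrence from transience for a rescaled market weight in the logarithmic time $-\log(T-t)$. Third, our nonexistence results cover all strategies adapted to the common noise. For these there is no value function to differentiate, so we recover the holdings, in an averaged sense, from a sharp two-sided bound on wealth.

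\subsection{Related work}

\noindent\textbf{Relative arbitrage and its games.} The description of optimal arbitrage by the F\"ollmer measure \cite{Fo} is due to \cite{FK10,Ruf}. The game comes from \cite{IY,YI}, as does the compatibility condition in Assumption~\ref{a3}. Those papers assume Lipschitz coefficients and a smooth value function, and obtain a unique equilibrium under smallness conditions. Our markets need not satisfy these hypotheses, and we assume neither smoothness of the value nor smallness. The volatility-stabilized example of \cite{YI} has the exponents $(p,q)=(2,1)$, which lie exactly on the critical line; see Example~\ref{ex2}. Itkin \cite{It} constructs relative arbitrage for a single investor with price impact and does not study equilibrium.

\medskip
\noindent\textbf{Hedging with feedback.} Hedging when coefficients depend on the hedger's position is studied in \cite{CM,FS}. Our comparison lemma is a form of the viscosity property of stochastic target problems \cite{ST}. Hedging feedback can also pin a stock to a strike at expiry \cite{AL}, with a phase transition in the exponent of a power-law impact \cite{AKL}. In those two papers the pinning comes from a drift generated by a prescribed hedge. Here the hedge is endogenous and acts through volatility, and the pinning takes place on an event of physical probability zero. Our barriers are modeled on the separable singular solutions and the Barenblatt solutions of fast diffusion; see \cite{CV}. The nonexistence for large $q$ is similar in spirit to the paradox of Grossman and Stiglitz \cite{GS}.

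\subsection{Organization}
Section~\ref{s2} describes the market. Section~\ref{s3} defines equilibrium, reduces it to a property of the F\"ollmer measure, and solves the Cauchy problem. Section~\ref{s4} contains the main theorems and examples, and Section~\ref{s5} discusses their scope. All proofs are in Appendix~\ref{app}.

\subsection{Notations}
We write $\tau=T-t$. A prime on a vector or matrix is the transpose, and $\mu g$ is the vector $(\mu_ig_i)_{i\le n}$. The constant $C$, and the constants implicit in $\lesssim$ and $\asymp$, depend only on the model and on parameters already fixed.
\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Notation} & \textbf{Description} & \textbf{Defined in}\\
\midrule
$\mu,\ Y,\ \xi$ & Market weights, relative wealth, active holdings & Section~\ref{s21}\\
$p,\ q,\ k=p-q$ & Exponents of the feedback & Section~\ref{s22}\\
$s_i,\ \hat s_i,\ A$ & Variance profile, variance of $\log\mu_i$, covariance of $\mu$ & Section~\ref{s22}\\
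$\kappa$ & Terminal relative wealth of the crowd & Section~\ref{s31}\\
$\Q,\ \zeta,\ \mathcal S$ & F\"ollmer measure, lifetime, survival event & Section~\ref{s32}\\
$u,\ \cN_y$ & Arbitrage function and its operator & Section~\ref{s33}\\
$b,\ v_*,\ m_i,\ h_i$ & Profile near the terminal time & Section~\ref{s42}\\
\bottomrule
\end{tabular}
\end{center}

\section{The Market Model}\label{s2}

\subsection{Capitalizations and investors}\label{s21}
Fix $n\ge2$ and $T>0$. Let $B$ be an $n$-dimensional Brownian motion under $\PP$, and let $\mathbb F$ be its augmented filtration. There is a money market with zero interest rate, and there are $n$ stocks with capitalizations
\begin{equation}\label{X}
dX_i(t)=X_i(t)\Big(\beta_i\,dt+\sum_{j=1}^n\sigma_{ij}\,dB_j(t)\Big),\qquad X_i(0)>0 .
\end{equation}
Put $\alpha=\sigma\sigma'$, $X=\sum_iX_i$ and $\mu_i=X_i/X$. The weights take values in $\Delta=\{\mu\in(0,1)^n:\sum_i\mu_i=1\}$.

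Each investor has a preference $c\in\R$. Preferences have law $\lambda$, and $\ec=\int e^c\lambda(dc)<\infty$. An investor of type $c$ chooses an initial capital and $\mathbb F$-progressive amounts $\Theta_i^c$ to hold in the stocks, with $\int_0^T|\Theta^c|^2dt<\infty$. Her wealth satisfies $dV^c=\sum_i\Theta_i^c\,dX_i/X_i$, and the strategy is \emph{admissible} if $V^c\ge0$. The aggregates are $\overline V=\int V^c\lambda(dc)$ and $Z=\int\Theta^c\lambda(dc)$. We express them in units of the market:
\[
Y=\frac{\overline V}{X},\qquad \xi_i=\frac{Z_i}{X_i}-Y .
\]
We call $\xi$ the \emph{active holdings}. They vanish exactly when the crowd holds the market portfolio.

\subsection{Interacting market system}\label{s22}
The coefficients $\beta$ and $\sigma$ are functions of $(\mu,y,\xi)\in\Delta\times\R\times\R^n$, evaluated in \eqref{X} at $(\mu(t),Y(t),\xi(t))$. They are therefore unaffected by a change of currency unit.

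\begin{asmp}\label{a1}
The functions $\beta$ and $\sigma$ are smooth. For each compact $\mathcal K\subset\Delta$ they are bounded and Lipschitz on $\mathcal K\times\R\times\R^n$. Moreover, $\sum_i(\beta_i-\alpha_{ii}/2)\ge n\,\mu'\beta-C$.
\end{asmp}
The last inequality serves only to keep the weights positive under $\PP$.

\begin{asmp}\label{a2}
There are $p\in[0,2]$ and $q\ge p-2$ with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item We have $C^{-1}\operatorname{diag}(s_i)\le\alpha\le C\operatorname{diag}(s_i)$ as quadratic forms, where
\[
s_i=1+\mu_i^{-p}\min\{1+|\xi_i|,\ 1/\mu_i\}^{-q}.
\]
\item If $0<q<p$, there are constants $\gamma_1,\dots,\gamma_n,\eps_0>0$ such that
\[
\big|\alpha_{ii}\,\mu_i^p\,\xi_i^q-\gamma_i\big|\le C\big(\xi_i^{-1}+(\mu_i\xi_i)^{\eps_0}\big)\qquad\text{whenever }1\le\xi_i\le1/\mu_i .
\]
\end{enumerate}
\end{asmp}
The minimum in $s_i$ makes the feedback saturate once the active position in a single stock is worth as much as the whole market. Correlations may depend on the state, as long as they stay nondegenerate. We write $k=p-q\le2$.

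Let $\theta=\sigma^{-1}\beta$, and let $L$ solve $dL=-L\theta'dB$ with $L(0)=1$. Put $\Lambda=LX/X(0)$ and $W=B+\int(\theta-\sigma'\mu)\,dt$. By It\^o's formula, $d\Lambda=-\Lambda(\theta-\sigma'\mu)'dB$, and a self-financing crowd satisfies
\begin{equation}\label{muY}
d\mu_i=\mu_i(\mathbf e_i-\mu)'\sigma\,dW,\qquad dY=(\mu\xi)'\sigma\,dW,
\end{equation}
where $\mathbf e_i$ is the $i$th unit vector. Define
\[
A_{ij}=\mu_i\mu_j(\mathbf e_i-\mu)'\alpha(\mathbf e_j-\mu),\qquad \hat s_i=A_{ii}/\mu_i^2,\qquad \bar D_i\psi=D_i\psi-\mu'D\psi .
\]
For a function $\psi(\tau,\mu)$ of class $C^{1,2}$ we then have
\begin{equation}\label{ito}
d\psi(T-t,\mu)=\big(-\partial_\tau\psi+\tfrac12\tr(AD^2\psi)\big)dt+(\mu\bar D\psi)'\sigma\,dW .
\end{equation}
The right side does not depend on how $\psi$ is extended off $\Delta$. Since $\mu_j^2s_j\le2$, we have $\mu'\alpha\mu\le C$. Hence
\begin{equation}\label{shat}
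|\hat s_i^{1/2}-\alpha_{ii}^{1/2}|\le C,\qquad \hat s_i\lesssim s_i,\qquad A_{ii}\le C,\qquad \hat s_i\gtrsim s_i\ \text{ if }\mu_i\le\tfrac12 .
\end{equation}
If $q<p$, then also
\begin{equation}\label{sb}
\mu_i^{-\min(p,k)}\le s_i\le2\mu_i^{-\max(p,k)} .
\end{equation}

\section{Relative arbitrage among competing investors}\label{s3}

\subsection{Benchmark and equilibrium}\label{s31}
Fix $\delta\in(0,1]$. Following \cite{YI}, the benchmark is $\mathcal V=\delta X+(1-\delta)\overline V$, and the target of type $c$ is $V^c(T)\ge e^c\mathcal V(T)$. Averaging over $c$ shows that the targets can all be met only under the following condition.

\begin{asmp}\label{a3}
$(1-\delta)\ec<1$.
\end{asmp}
Assumptions~\ref{a1}--\ref{a3} are in force from now on, and we put $\kappa=\delta\ec/(1-(1-\delta)\ec)$.

\begin{definition}[Strong mean field equilibrium]
An \emph{equilibrium} consists of continuous, positive, $\mathbb F$-adapted capitalizations on $[0,T]$ and a jointly measurable family of admissible strategies with finite aggregates, such that
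\begin{itemize}
\item equation \eqref{X} holds with the coefficients generated by these aggregates;
\item for $\lambda$-almost every $c$, the strategy of type $c$ meets its target almost surely and has the least initial capital among admissible strategies that do so, the market and the benchmark being given.
\end{itemize}
\end{definition}
As in \cite{FK10}, we do not constrain portfolio weights, so the market is complete. The paper \cite{YI} states a compactness constraint, but uses the pricing formula of the complete market.

\subsection{Plans and the F\"ollmer measure}\label{s32}
It is useful to separate feasibility from optimality.

\begin{definition}
A \emph{plan} is an $\mathbb F$-adapted solution of \eqref{X} and \eqref{muY} on $[0,T]$ with positive capitalizations, $\int_0^T|\xi|^2dt<\infty$, $0\le Y\le\kappa$ and $Y(T)=\kappa$. Its \emph{cost} is $Y(0)$.
\end{definition}
A plan whose cost is less than $\kappa$ beats the market by the sure factor $\kappa/Y(0)$.

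Given a plan, let $\zeta_j=T\wedge\inf\{t:\min_i\mu_i(t)\le1/j\}$. The coefficients are bounded up to $\zeta_j$. Thus $\Q_j=\Lambda(\zeta_j)\cdot\PP$ is a probability measure equivalent to $\PP$, and under it $W$ is a Brownian motion up to $\zeta_j$. The $\Q_j$-laws of $(\mu,Y,W,\int\xi\,dt)$ stopped at $\zeta_j$ are consistent. Kolmogorov's theorem therefore gives a space with a measure $\Q$, the \emph{F\"ollmer measure}, that carries these processes on $\bigcup_j[0,\zeta_j]$. On that space $(\F_t)$ denotes their filtration, and $\zeta=\lim_j\zeta_j$.

Under $\Q$, the processes $\mu$ and $Y$ are bounded local martingales before $\zeta$, so they converge at $\zeta$. We keep them constant afterwards, which makes them continuous martingales on $[0,T]$. The \emph{survival event} is $\mathcal S=\{\mu(T)\in\Delta\}$. On $\mathcal S$ we have $\zeta=T$ and $Y(T)=\kappa$.

\begin{prop}\label{red}
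Up to null sets, equilibria correspond one to one to plans such that
\begin{equation}\label{crit}
\Q\big(\mu(T)\in\partial\Delta,\ Y(T)>0\big)=0 .
\end{equation}
The correspondence is $(V^c,\Theta^c)=e^c(\overline V,Z)/\ec$. If a plan violates \eqref{crit}, then in the market it generates, any single investor can meet her target with less capital than $e^c\overline V(0)/\ec$.
\end{prop}

The \emph{support} $\Gamma$ of a plan is the smallest closed subset of $[0,T]\times\overline\Delta\times[0,\kappa]$ that $\Q$-almost surely contains $(T-t,\mu(t),Y(t))$ for all $t<\zeta$. A plan is \emph{absorbed} if $y=0$ at every point $(\tau,\mu,y)\in\Gamma$ with $\tau>0$ and $\mu\in\partial\Delta$. An absorbed plan can violate \eqref{crit} only by reaching the boundary exactly at time $T$.

\subsection{PDE characterization}\label{s33}
Define
\[
\cN_y\psi=\partial_\tau\psi-\tfrac12\tr\big(A(\mu,y,\bar D\psi)D^2\psi\big).
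\]
With feedback, the Cauchy problem of \cite{FK10} becomes the quasilinear problem
\begin{equation}\label{pde}
\cN_{u}u=0,\qquad u(0,\cdot)=\kappa .
\end{equation}
The constant $\kappa$ is always a solution, and it describes indexing.

\begin{prop}\label{cauchy}
Let $q<p$. Then \eqref{pde} has a solution $u$ that is continuous on $[0,T+1]\times\Delta$, is of class $C^{1,2}$ for $\tau>0$, and satisfies
\begin{equation}\label{ub}
0<u(\tau,\mu)<\kappa,\qquad u(\tau,\mu)\le C\min_i\big(\mu_i\tau^{-1/k}\big)^{1/2}\qquad(\tau>0).
\end{equation}
The feedback $Y=u(T-t,\mu)$, $\xi=\bar Du(T-t,\mu)$ determines a unique plan, which is absorbed and fully invested in stocks. The same holds for every shorter horizon. If $\sigma$ does not depend on $y$, this plan has the least cost among all plans and is the only absorbed plan.
\end{prop}
We fix such a solution $u$, and call the resulting plan the \emph{Markov plan}.

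\section{Mean field equilibria and the threshold}\label{s4}

\subsection{Existence and nonexistence}

\begin{thm}[Sharp threshold]\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold with $p>0$, and exclude the case $q=p>1$. Then an equilibrium exists if and only if
\[
q\le p/2 .
\]
In that case the Markov plan is an equilibrium, and in it every investor realizes the relative arbitrage
\[
\frac{V^c(T)}{V^c(0)}=\frac{\kappa}{u(T,\mu(0))}\,\frac{X(T)}{X(0)}>\frac{X(T)}{X(0)}\qquad\text{a.s.}
\]
If moreover $\sigma$ does not depend on $y$, there is no other equilibrium.
\end{thm}

There are two different reasons for nonexistence. In the range $q\ge p$ covered by the theorem, the damping is so strong that indexing is the only candidate. But indexing leaves an arbitrage unexploited. For $p/2<q<p$, the market admits relative arbitrage under every plan, by \eqref{sb} and Lemma~\ref{basic}, and the Markov plan exploits it. The failure in this range is explained next.

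\subsection{Pinning at the terminal time}\label{s42}
In this subsection $0<q<p$. Put $b=k/q$, $v_*=2/(bp)$ and $\eps=\min\{\eps_0,\,p/2,\,p/(2b)\}$. Define
\[
h_i=\Big(\frac{\gamma_i\tau}{v_*\mu_i^p}\Big)^{1/q},\qquad m_i=\frac{\mu_ih_i}{b},\qquad m=\sum_im_i .
\]
Thus $m_i$ is a constant multiple of $\tau^{1/q}\mu_i^{-b}$, and $h_i=-D_im_i$. We will use the relations
\begin{equation}\label{scal}
q(b+1)=p,\qquad \mu_i\asymp\tau^{1/p}h_i^{-q/p},\qquad m_i\asymp\tau^{1/p}h_i^{k/p}.
\end{equation}
The function $m$ describes the \emph{shortfall} $M=\kappa-Y$ that the crowd has still to earn.

\begin{prop}\label{short}
For every absorbed plan, $\Q$-almost surely for all $t<\zeta$,
\[
|M-m|\le C(\tau^{1/p}+m^{1+\eps}),\qquad \min(m,1)\le C(M+\tau^{1/p}).
\]
\end{prop}

\begin{thm}[Pinning]\label{pin}
Let Assumptions~\ref{a1}--\ref{a3} hold with $0<q<p$.
\begin{enumerate}[label=(\roman*)]
\item If $q\le p/2$, the Markov plan satisfies \eqref{crit}.
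\item If $q>p/2$, every absorbed plan satisfies $\Q(\zeta=T,\ \mu_1(T)=0,\ Y(T)=\kappa)>0$.
\end{enumerate}
\end{thm}

\begin{remark}
The following heuristic explains the threshold. Proposition~\ref{short} suggests that $\xi_i\approx h_i$ when $\tau^{1/k}\ll\mu_i\ll\tau^{1/p}$. The variance of stock $i$ is then about $v_*/\tau$. In the time $-\log\tau$, the process $\log(\mu_i\tau^{-1/p})$ is therefore close to a Brownian motion with drift
\[
\frac1p-\frac{v_*}2=\frac{p-2q}{p(p-q)} .
\]
For $q>p/2$ it can drift to $-\infty$, so that $\mu_i\to0$ while the shortfall also tends to zero. The crowd then pays to meet its target on an event that cannot occur under $\PP$, and a single investor can save this expense. Lemma~\ref{avg} is the rigorous substitute for the approximation $\xi_i\approx h_i$.
\end{remark}

\subsection{Self-fulfilling arbitrage}
When $p=0$ there is no size effect, and volatilities are bounded as long as the crowd holds the index. If active holdings raise volatility, arbitrage can nevertheless appear.

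\begin{thm}\label{self}
Let Assumptions~\ref{a1}--\ref{a3} hold with $p=0$ and $-2\le q<0$. Indexing is an equilibrium, and its market admits no relative arbitrage. Every number in the nondegenerate interval $[u(T,\mu(0)),\kappa]$ is the cost of an equilibrium. If $\sigma$ does not depend on $y$, no other number is.
\end{thm}

\subsection{Examples}

\begin{example}\label{ex1}
Let $\Sigma$ be a positive definite correlation matrix, and let $\gamma_i>0$ and $C_x>1/2$. Put
\[
\alpha_{ii}=1+\gamma_i\mu_i^{-p}\Big(\mu_i^2+\frac1{1+\xi_i^2}\Big)^{q/2},\qquad \sigma=\operatorname{diag}(\alpha_{ii}^{1/2})\,\Sigma^{1/2},\qquad\beta_i=C_x\alpha_{ii}.
\]
Assumptions~\ref{a1} and \ref{a2} hold for all $p\in[0,2]$ and $q\ge p-2$. For the drift condition, note that $\sum_i\alpha_{ii}(C_x-\frac12-nC_x\mu_i)$ is bounded below, because $\alpha_{ii}$ is bounded when $\mu_i$ is away from zero. If $q\le p$, the summand $1$ may be dropped. With $p=1$, $q=0$, $\gamma_i=1$ and $\Sigma=I$, this gives a volatility-stabilized market of \cite{FK05}. Thus for $p=1$, relative arbitrage survives competition exactly when variance is damped by at most the square root of the active holding.
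\end{example}

\begin{example}\label{ex2}
The volatility-stabilized example of \cite{YI} has $\beta_i=C_x\alpha_{ii}$ and $\alpha_{ii}=X^{-1}\mu_i^{-2}(Z_i/X_i)^{-1}$. It is not scale invariant and is singular at $Z_i=0$, so our theorems do not cover it literally. Example~\ref{ex1} with $(p,q)=(2,1)$ is a scale-invariant regularization of it. This market has a unique equilibrium, and it has none if $q$ is raised to any value in $(1,2)$.
\end{example}

\section{Discussions}\label{s5}
For the markets considered here, feasibility of collective arbitrage and existence of equilibrium are different questions. Suppose that $p>0$, $q<p$ and $\sigma$ does not depend on $y$. A planner who chooses the cheapest plan then selects the Markov plan. This choice is a competitive equilibrium exactly when $q\le p/2$. A numerical solution of the Cauchy problem is therefore not by itself evidence of an equilibrium.

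Several questions are not settled here. We do not know what happens on the segment $q=p>1$, where the barrier used for $q\ge p$ breaks down. We prove uniqueness only when $\sigma$ does not depend on $y$. The nonexistence results concern strong equilibria with unconstrained, price-taking investors. Additional unhedgeable randomness, limits on holdings, or finitely many investors who internalize their impact would lead to different games.

\appendix
\section{Proofs}\label{app}

\subsection{Plans and comparison}

\begin{proof}[Proof of Proposition~\ref{red}]
Almost every path of $\mu$ stays in a compact subset of $\Delta$, so $\beta$, $\sigma$ and $\sigma^{-1}$ are pathwise bounded. For each admissible wealth $V$, the process $LV$ is a supermartingale. Martingale representation then gives the usual description of the cheapest way to dominate a claim $H\ge0$: its wealth is $\E[L(T)H\mid\F_t]/L(t)$, and its holdings are unique.

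In an equilibrium, $(V^c,\Theta^c)$ is therefore proportional to $e^c$, and $V^c(T)=e^c\mathcal V(T)$. Averaging gives $\overline V(T)=\kappa X(T)$. Hence $Y(t)=\kappa\E[\Lambda(T)\mid\F_t]/\Lambda(t)\in[0,\kappa]$, and we obtain a plan with $Y(0)=\kappa\E[\Lambda(T)]$. Conversely, every plan has $\mathcal V(T)=\kappa X(T)/\ec$, so the stated strategies meet their targets exactly. They have least capital if $Y(0)=\kappa\E[\Lambda(T)]$, and they can be undercut if $Y(0)$ is larger.

Let $\mathcal S_j=\{\min_i\min_{t\le T}\mu_i(t)>1/j\}$. Then $\Q(\mathcal S)=\lim_j\E[\Lambda(T);\mathcal S_j]=\E[\Lambda(T)]$. Consequently
\[
Y(0)=\E^\Q[Y(T)]=\kappa\E[\Lambda(T)]+\E^\Q[Y(T);\,\mu(T)\in\partial\Delta],
\]
which proves both assertions.
\end{proof}

Since $Y$ is a $\Q$-martingale, every plan satisfies
\begin{equation}\label{cond}
Y(t)\ge\kappa\,\Q(\mathcal S\mid\F_t),\quad\text{with equality for equilibria.}
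\end{equation}

\begin{lemma}\label{basic}
Every plan has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\Q(\mu(t)\in O)>0$ for $0<t<T$ and every nonempty open $O\subset\Delta$.
\item Suppose that $s_i\ge\mu_i^{-\vartheta}$ along the plan, for some $\vartheta\in(0,\frac12]$. Then $\Q(\mathcal S\mid\F_t)\le C\mu_i(t)^\vartheta/\tau$. In particular, $\Q(\mathcal S)<1$.
\item If $q<p$ and $r=\max(p,k)$, then $\mu_i(t)\tau^{-1/r}\to0$ as $t\uparrow T$, $\Q$-almost surely on $\{\mu_i(T)=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\phi$ be the affine path on $[0,t]$ from $\mu(0)$ to a point of $O$. Take a tube of small radius $\rho$ around it, which ends in $O$ and lies in $\{\min_i\mu_i>1/j\}$ for some $j$. In the tube, $A$ is uniformly elliptic on the tangent space of $\Delta$. By Girsanov's theorem, there is a measure equivalent to $\Q_j$ under which $\mu$ has drift $\dot\phi-K(\mu-\phi)$ until it leaves the tube. The drift of $|\mu-\phi|^4$ is then at most $-4K|\mu-\phi|^4+C|\mu-\phi|^2\le C/K$. So the probability of leaving the tube is at most $C/(K\rho^4)$, which is less than one for large $K$.

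(b) We may assume $t<\zeta$ and $\mu_i(t)<\frac12$. Let $\varsigma$ be the minimum of $\zeta$ and the next time at which $\mu_i=\frac12$. Before $\varsigma$, the drift of $\mu_i^\vartheta$ is $-\frac12\vartheta(1-\vartheta)\mu_i^\vartheta\hat s_i\le-C^{-1}$. Thus $\E^\Q[\varsigma-t\mid\F_t]\le C\mu_i(t)^\vartheta$. On $\mathcal S$, either $\varsigma=T$ or $\mu_i$ reaches $\frac12$. These events have conditional probabilities at most $C\mu_i(t)^\vartheta/\tau$ and $2\mu_i(t)$. The last assertion follows from (a).

(c) Fix $t$ and $\tau=T-t$. Since $r\le2$, we have $A_{ii}\lesssim\mu_i^{2-r}\le(\mu_i^2+\tau^{2/r})/\tau$ on $[t,\zeta)$. Gr\"onwall's inequality gives $\E^\Q[\mu_i(T)^2\mid\F_t]\le C(\mu_i(t)^2+\tau^{2/r})$. By the martingale property and the Cauchy--Schwarz inequality,
\[
\Q(\mu_i(T)>0\mid\F_t)\ge\frac{\mu_i(t)^2}{C(\mu_i(t)^2+\tau^{2/r})}.
\]
By L\'evy's zero--one law, the left side tends to zero on $\{\mu_i(T)=0\}$.
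\end{proof}

\begin{lemma}[Comparison]\label{comp}
Consider a plan. Let $\psi$ be continuous on $[0,T+1]\times\Delta$ and of class $C^{1,2}$ for $\tau>0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\psi\le\kappa$, and that $\limsup\psi\le0$ as $\mu\to\partial\Delta$, locally uniformly in $\tau>0$. Suppose also that $\cN_y\psi\le0$ on $\{\psi>0\}$ for all $y\in[0,\kappa]$. Then $Y(t)\ge\psi(T-t,\mu(t))$ for $t<\zeta$.
\item Suppose that the plan is absorbed, that $\psi\ge0$ and $\psi(0,\cdot)\ge\kappa$, and that $\cN_y\psi\ge0$ for all $y\in[0,\kappa]$. Then $Y(t)\le\psi(T-t,\mu(t))$ for $t<\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove a touching property. Suppose that $\varphi$ is of class $C^{1,2}$, and that $y-\varphi(\tau,\mu)$ has a local maximum over $\Gamma$ at $(\tau_0,\mu_0,y_0)$, where $\tau_0>0$ and $\mu_0\in\Delta$. We claim that $\cN_{y_0}\varphi(\tau_0,\mu_0)\le0$.

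Suppose not. After adding $(\tau-\tau_0)^2+|\mu-\mu_0|^4$ and a constant to $\varphi$, we may assume that the maximum is strict and equals zero. Choose a small closed ball $U$ around the point, and $\eta>0$, such that
\[
\cN_y\varphi\ge\eta\ \text{ on }U,\qquad y-\varphi\le-\eta\ \text{ on }\Gamma\cap\partial U .
\]
Let $H=Y-\varphi(T-t,\mu)$ and $\rho=|\xi-\bar D\varphi|$. While the state is in $U$, equations \eqref{muY} and \eqref{ito} show that $H$ has drift at least $\eta-C\rho$ and quadratic variation rate at least $C^{-1}\rho^2$. For large $K$, the process $e^{KH}$ is therefore a bounded submartingale while the state is in $U$. By the definition of $\Gamma$, the state enters, with positive probability, a smaller concentric ball on which $y-\varphi>-\eta/2$. It then leaves $U$ before $\zeta$, at a point where $H\le-\eta$. This contradicts optional stopping. In the same way, $\cN_{y_0}\varphi\ge0$ at a local minimum.

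Next, \eqref{cond}, Chebyshev's inequality and $A_{ii}\le C$ give $Y\ge\kappa(1-C\tau\sum_i\mu_i^{-2})$. Hence $y=\kappa$ at all points of $\Gamma$ with $\tau=0$ and $\mu\in\Delta$.

For (a), let $0<\eta<1$, and suppose that $y-\psi(\tau+\eta,\mu)+\eta\tau$ is negative somewhere on $\Gamma\cap\{\mu\in\Delta\}$. By the hypotheses and the preceding paragraph, its infimum is attained at a point with $\tau>0$, $\mu\in\Delta$ and $\psi(\tau+\eta,\mu)>0$. The touching property gives $\cN_y\psi(\tau+\eta,\mu)\ge\eta$, a contradiction.

For (b), suppose that $y-\psi(\tau-\eta,\mu)-\eta\tau$ is positive somewhere on $\Gamma\cap\{\tau\ge\eta,\ \mu\in\Delta\}$. Since the plan is absorbed, its supremum is attained at a point with $\mu\in\Delta$, and there $\tau>\eta$. The touching property gives $\cN_y\psi(\tau-\eta,\mu)\le-\eta$, again a contradiction. In both cases we let $\eta\downarrow0$.
\end{proof}

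\subsection{The Cauchy problem}
We use three classical facts about a uniformly parabolic equation $\partial_\tau w=\tr(a(x,w,Dw)D^2w)$ with smooth $a$.
\begin{enumerate}[label=(P\arabic*)]
\item If $a(x,y,P)=I$ for large $|P|$, the problem on a smooth bounded domain, with zero lateral data and smooth compactly supported initial data, has a classical solution \cite[Ch.~VI, Thm.~4.1]{LSU}.
\item Bounded solutions satisfy interior H\"older estimates that depend only on their bound and on the ellipticity constants \cite{KS}.
\item If $w$ and $Dw$ are bounded, then $Dw$ satisfies interior H\"older estimates. They depend only on these bounds, on ellipticity, and on the first derivatives of $a$ over the relevant bounded set \cite[Ch.~VI, Thm.~1.1]{LSU}. Interior Schauder estimates then apply.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{cauchy}]
Regard $\Delta$ as an open subset of an $(n-1)$-dimensional Euclidean space. For a tangent vector $P$, let $a(\mu,y,P)=\frac12A(\mu,y,P-(\mu'P)\mathbf 1)$. For large $j$, let $\Omega_j=\{\mu\in\Delta:\prod_i\mu_i>1/j\}$. Let $a_j=\chi_ja+(1-\chi_j)I$, where $\chi_j=\chi(P/(\kappa j))$ and $\chi$ is a smooth cutoff with values in $[0,1]$ that equals one on the unit ball. For $x,\tilde x$ in a compact subset of $\Delta$, the $a_j$ are uniformly elliptic and satisfy
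\begin{equation}\label{mod}
|a_j(x,y,P)-a_j(\tilde x,\tilde y,\tilde P)|\le C\big((1+|P|)|x-\tilde x|+|y-\tilde y|+|P-\tilde P|\big),
\end{equation}
with constants independent of $j$. Let $u_j$ be the solution from (P1) on $[0,T+1]\times\Omega_j$, with initial data that take values in $[0,\kappa]$ and equal $\kappa$ on $\Omega_{j-1}$. Then $0\le u_j\le\kappa$.

\medskip\noindent\textbf{1. Boundary and initial estimates.}
Let $\psi=K(\mu_i\tau^{-1/k})^{1/2}$, and suppose that $u_j-\psi$ has a positive maximum. At the maximum point we have $\tau>0$, $\mu\in\Omega_j$ and $\psi<\kappa$. Thus $|D\psi|\le\kappa j$, so $a_j=a$ there. For large $K$ we also have $\mu_i\le\frac12$. The inequality $\partial_\tau\psi\le\frac12A_{ii}D_{ii}\psi$ at the maximum reads $\tau\hat s_i\le4/k$.

On the other hand, $\mu_i\xi_i=(1-\mu_i)\psi/2\ge\psi/4$ and $-q\le k$. Hence
\[
\tau s_i\ge\tau\mu_i^{-k}\min\{\mu_i(1+|\xi_i|),1\}^{-q}\ge(K/\psi)^{2k}\min\{\psi/4,1\}^k\ge C^{-1}K^{2k}.
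\]
By \eqref{shat}, this is a contradiction for a large $K$ that does not depend on $j$. So $u_j\le\psi$. On a ball of radius $r$ and center $x_0$ that is compactly contained in $\Delta$, the maximum principle also gives $u_j\ge\kappa-\kappa r^{-2}(|\mu-x_0|^2+C\tau)$ for large $j$.

\medskip\noindent\textbf{2. Interior gradient estimate.}
We use the method of Ishii and Lions \cite{IL}. Fix a small cylinder $[\tau_0-r,\tau_0]\times\overline B_r(x_0)$ in $(0,T+1]\times\Delta$. By (P2), the functions $u_j$ are uniformly H\"older continuous on it, with some exponent $\vartheta\in(0,1)$. Let $\omega(\rho)=\rho-\rho^{1+\vartheta/2}$, and shrink $r<1$ so that $\omega'\ge\frac12$ on $[0,2r]$. With $K=\kappa/r^2$, consider
\[
\Phi=u_j(\tau,x)-u_j(\tau,\tilde x)-N\omega(|x-\tilde x|)-K\big(|x-x_0|^2+|\tilde x-x_0|^2+\tau_0-\tau\big).
\]
Suppose that $\Phi$ has a positive maximum. There $x$ and $\tilde x$ are interior, $\tau>\tau_0-r$, and $\rho=|x-\tilde x|>0$. Positivity gives $N\rho\le2\kappa$ and
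\[
N\rho+|x-x_0|^2+|\tilde x-x_0|^2\le C\rho^\vartheta .
\]
With $\nu=(x-\tilde x)/\rho$, the gradients of $u_j$ at the two points are $N\omega'(\rho)\nu+2K(x-x_0)$ and $N\omega'(\rho)\nu-2K(\tilde x-x_0)$. By \eqref{mod}, the coefficient matrices at the two points differ by at most $C\rho^{\vartheta/2}$. Let $2\lambda_0$ be a lower ellipticity bound, and write these matrices as $\lambda_0I+S^2$ and $\lambda_0I+\tilde S^2$, with $S,\tilde S$ positive definite. Then $|S-\tilde S|\le C\rho^{\vartheta/2}$.

We add the second-order conditions for $\Phi$ in the following directions:
\begin{itemize}
\item $(Sf,\tilde Sf)$, for $f$ in an orthonormal basis;
\item $\sqrt{\lambda_0}\,(f,f)$, for $f$ in an orthonormal basis of $\nu^\perp$;
\item $\sqrt{\lambda_0}\,(\nu,-\nu)$.
\end{itemize}
The Hessian of $\omega(|\cdot|)$ is at most $\rho^{-1}I$, and it equals $\omega''(\rho)$ in the direction $\nu$. Together with $\partial_\tau\Phi\ge0$ and the equation, this gives
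\[
-K\le\partial_\tau u_j(\tau,x)-\partial_\tau u_j(\tau,\tilde x)\le N\big(C\rho^{\vartheta-1}+4\lambda_0\omega''(\rho)\big)+C .
\]
Since $-\omega''(\rho)\asymp\rho^{\vartheta/2-1}$ and $\rho\le2\kappa/N$, this fails for a large $N$ that does not depend on $j$. Hence $\Phi\le0$, and so $|Du_j(\tau_0,x_0)|\le N$. The bound is locally uniform in $(\tau_0,x_0)$.

By (P3), a subsequence converges locally in $C^{1,2}$ to a solution $u$ of the equation. Step~1 gives the initial condition and the second bound in \eqref{ub}. The strong maximum principle then gives $0<u<\kappa$ for $\tau>0$.

\medskip\noindent\textbf{3. The Markov plan.}
With the stated feedback, \eqref{X} has coefficients that are locally Lipschitz in the state for $t<T$. It therefore has a unique maximal strong solution. By Assumption~\ref{a1}, the nonnegative process $-\sum_i\log\mu_i$ has drift
\[
-\sum_i(\beta_i-\tfrac12\alpha_{ii})+n(\mu'\beta-\tfrac12\mu'\alpha\mu)\le C .
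\]
So it is pathwise bounded. Hence the coefficients are pathwise bounded, and the solution extends to $[0,T]$ with positive capitalizations. By \eqref{ito}, $Y=u(T-t,\mu)$ satisfies \eqref{muY}, and $Y(T)=\kappa$. Stopped at $\zeta_j$, it is a bounded $\Q_j$-martingale, which gives $\int_0^T|\xi|^2dt<\infty$. The plan is absorbed by \eqref{ub}, and it is fully invested because $\mu'\bar Du=0$.

If $\sigma$ does not depend on $y$, both parts of Lemma~\ref{comp} apply with $\psi=u$. Part (a) shows that every plan costs at least $u(T,\mu(0))$. For an absorbed plan we get $Y=u(T-t,\mu)$ before $\zeta$ under $\Q$, and hence under $\PP$. Comparing martingale parts gives $\xi=\bar Du$. Pathwise uniqueness then identifies the plan.
\end{proof}

\subsection{The terminal layer}
In this subsection $0<q<p$, so that $q<2$.

\begin{lemma}\label{ratio}
Let $R\ge1$. Suppose that $g>0$, $\mu_ig\le R$ and $|\xi_i-g|\le R$. Then $\tau\hat s_i=v_*(h_i/g)^q\,\mathcal E_i$, where
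\[
|\mathcal E_i-1|\le C_R\big((1+g)^{-1}+(\mu_ig)^\eps\big).
\]
\end{lemma}

\begin{proof}
We have $\mathcal E_i=\hat s_i\mu_i^pg^q/\gamma_i$. Since $\min\{1+|\xi_i|,1/\mu_i\}\ge g/R$ and $\mu_i^pg^q\le R^q$, it follows from \eqref{shat} that $0\le\mathcal E_i\le C_R$. This proves the claim if $g\le2R$ or $\mu_ig\ge\frac12$. Otherwise $1\le\xi_i\le1/\mu_i$ and $\xi_i/g=1+O(1/g)$. Assumption~\ref{a2}(2) then gives the claim with $\alpha_{ii}$ in place of $\hat s_i$. Finally, $\alpha_{ii}\gtrsim(\mu_ig)^{-p}$, so \eqref{shat} gives $\hat s_i/\alpha_{ii}=1+O((\mu_ig)^{p/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{short}]
We use barriers built from $w=\sum_iF(m_i)$, where $F(0)=0$ and $F'=G^{-1/q}$ for a positive function $G$. Put $g_i=h_iF'(m_i)$ and $z_i=\mu_ig_i=bm_iF'(m_i)$. Then $\bar D_i(-w)=g_i-\sum_jz_j$. Fix $R=1+b(1+\eps/q)\kappa$. Wherever $\sum_jz_j\le R$, Lemma~\ref{ratio} applies with $g=g_i$ and gives $\tau\hat s_i=v_*G(m_i)\mathcal E_i$. We also have
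\[
\tau\partial_\tau F(m_i)=z_i/k,\qquad \mu_i^2D_{ii}F(m_i)=b(b+1)m_iF'(m_i)+b^2m_i^2F''(m_i).
\]
Using $\frac12v_*b(b+1)=1/q$, we obtain
\begin{equation}\label{res}
\tau\,\cN_y(-w)=\sum_i\frac{z_i}{k}\big(\mathcal E_i\mathcal T(m_i)-1\big),\qquad\text{where }\mathcal T(x)=G(x)-\frac bp\,xG'(x).
\end{equation}
Below, $K$ is a large constant and $t_i=Km_i^\eps$. Recall that $b\eps/p\le\frac12$.

\medskip\noindent\textbf{1. The upper bound for $M$.}
Take $G_+(x)=(1+Kx^\eps)^{-1}$. Then
\[
\mathcal T(m_i)\le\frac{1+3t_i/2}{(1+t_i)^2}\le\frac1{1+t_i/2}.
\]
Since $(xF_+')'\le(1+\eps/q)F_+'$, we have $\sum_jz_j\le R$ wherever $w_+\le\kappa$. At such points $C_Rz_i^\eps\le t_i/2$, provided $K$ is large. Indeed, this is clear if $t_i\ge2C_RR^\eps$. Otherwise $z_i^\eps=b^\eps(1+t_i)^{\eps/q}t_i/K\le Ct_i/K$. It follows that
\[
\mathcal E_i\mathcal T(m_i)-1\le C_R/(1+g_i).
\]

\medskip\noindent\textbf{2. The lower bound for $M$.}
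Take $G_-(x)=1+Kx^\eps+Kx^{p/b}$. The last term does not contribute to $\mathcal T$, so $\mathcal T(m_i)\ge1+\min(t_i,1)/2$. Since $p/(bq)=p/k>1$, both $\sup F_-$ and $\sup xF_-'(x)$ are $O(K^{-b/p})$. Moreover, $z_i^\eps\le b^\eps t_i/K$. For large $K$ we therefore have, everywhere, $w_-\le\kappa$, $\sum_jz_j\le1$ and $C_Rz_i^\eps\le\min(t_i,1)/3$. As $\mathcal E_i\ge0$ and $(1-x/3)(1+x/2)\ge1$ on $[0,1]$, it follows that
\[
\mathcal E_i\mathcal T(m_i)-1\ge-2C_R/(1+g_i).
\]

\medskip\noindent\textbf{3. Conclusion.}
In both cases $z_i/(1+g_i)\le\min(z_i,\mu_i)\le C\tau^{1/p}$. Indeed, if $\mu_i\ge\tau^{1/p}$, then $m_i\le C\tau^{1/p}$ by \eqref{scal}, and $z_i\le Cm_i$. For a large constant $K_1$, put
\[
\psi_+=\kappa-w_+-K_1\tau^{1/p},\qquad \psi_-=\kappa-w_-+K_1\tau^{1/p}.
\]
By \eqref{res}, $\psi_+$ satisfies the hypotheses of Lemma~\ref{comp}(a), and $\psi_-$ satisfies those of Lemma~\ref{comp}(b). Thus
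\[
w_--K_1\tau^{1/p}\le M\le w_++K_1\tau^{1/p}.
\]
For $x\le1$ we have $|F_\pm(x)-x|\le Cx^{1+\eps}$. This gives the first assertion when $m\le1$, and that assertion is trivial when $m>1$. The second follows from $F_-(x)\ge F_-(1)\min(x,1)$, which holds because $F_-$ is increasing and concave.
\end{proof}

We now work under $\Q$ with an absorbed plan, in the logarithmic time $\ell=-\log\tau$. For an It\^o process $H$ on $[0,\zeta)$, let $\dr[H]$ and $\qv[H]$ be its drift and its quadratic variation per unit of $\ell$. With $v_i=\tau\hat s_i$, equation \eqref{muY} gives
\begin{equation}\label{dm}
\dr[\log m_i]=\frac b2v_i-\frac1q=\frac b2(v_i-v_*)-\frac bp,\quad \qv[\log m_i]=b^2v_i,\quad \dr[m_i]=\frac{b(b+1)}2m_i(v_i-v_*).
\end{equation}
By time change, almost every path of a continuous local martingale $N$ on $[0,\zeta)$ either converges, or satisfies both $\liminf N=-\infty$ and $N=o(\langle N\rangle)$. In particular:
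\begin{equation}\label{conv}
\text{$H$ converges a.s. on the event that, eventually, $H$ is bounded below and $\dr[H]\le0$.}
\end{equation}

The next lemma says that $v_i$ is close to $v_*$ on average.

\begin{lemma}\label{avg}
Let $0<a\le1/p$, $R_i=\tau^{-a}m_i$ and $J=\sum_iR_i|v_i-v_*|$. There is an It\^o process $\Psi$ such that, whenever $m^{1+\eps}\le\tau^a\le1$,
\[
0\le\Psi\le C,\qquad \dr[\Psi]\ge J+C^{-1}\qv[\Psi]-C .
\]
\end{lemma}

\begin{proof}
We consider only times at which $m^{1+\eps}\le\tau^a\le1$. By Proposition~\ref{short}, there is a constant $C_0$ such that $N=\tau^{-a}(m-M)+C_0$ lies in $[1,2C_0]$. Put $r_i=(\xi_i+bm)/h_i$. Since $\bar D_im=bm-h_i$, equations \eqref{muY} and \eqref{ito} and Assumption~\ref{a2}(1) give
\[
\qv[N]\gtrsim\sum_i\tau s_iR_i^2(r_i-1)^2 .
\]
We claim that
\begin{equation}\label{neg}
R_i(v_*-v_i)^+\le C\big(1+\qv[N]^{1/2}\big).
\end{equation}
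If $h_i\le1$, then $R_i\le C$ by \eqref{scal}, and the claim holds. So let $h_i>1$. Then $1+|\xi_i|\lesssim(1+|r_i|)h_i$, and therefore $\tau s_i\gtrsim(1+|r_i|)^{-q}$. Since $q<2$, it follows that
\[
\qv[N]^{1/2}\gtrsim R_i\min\{|r_i-1|,1\}.
\]
This proves \eqref{neg} if $|r_i-1|\ge\frac12$. If $|r_i-1|<\frac12$, Lemma~\ref{ratio} with $g=r_ih_i$ gives
\[
R_i|v_i-v_*|\lesssim R_i|r_i-1|+R_i/h_i+R_im_i^\eps .
\]
Here $R_i/h_i=\tau^{-a}\mu_i/b\le C$ by \eqref{scal}, and $R_im_i^\eps\le1$. This completes the proof of \eqref{neg}.

The shortfall $M$ is a martingale. So \eqref{dm}, \eqref{neg} and the identity $x=|x|-2(-x)^+$ give $\dr[N]\ge C^{-1}J-C(1+\qv[N]^{1/2})$. Consequently
\[
\dr[N^2]=2N\dr[N]+\qv[N]\ge C^{-1}J+\tfrac12\qv[N]-C .
\]
Since $\qv[N^2]\le C\qv[N]$, a constant multiple of $N^2$ serves as $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pin}(i)]
Here $b\ge1$. Let $\mathcal B=\{\mu(T)\in\partial\Delta,\ Y(T)>0\}$. By \eqref{ub}, on $\mathcal B$ we have $\zeta=T$ and $\liminf\mu_i\tau^{-1/k}>0$ for every $i$. As $m_i$ is a multiple of $(\mu_i\tau^{-1/k})^{-b}$, the path of $m$ is bounded on $\mathcal B$. On this event define
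\[
a^*=\liminf_{\ell\to\infty}\frac{\log m}{\log\tau}.
\]

\medskip\noindent\textbf{1. We have $a^*>0$ on $\mathcal B$.}
Let $\tilde M=M+\tau^{1/p}$ and $\bar v=\sum_im_iv_i/m$. We claim that, for large $K$,
\[
\Xi:=\frac b2\bar v+K\Big(\frac{\tau^{1/p}}{p\tilde M}+\frac12\qv[\log\tilde M]\Big)\ge\frac2q .
\]
Take $i$ with $m_i$ maximal. Proposition~\ref{short} and $M\le\kappa$ give $\tilde M\lesssim m_i+\tau^{1/p}$. We also have $\tau s_i\gtrsim(h_i/(1+|\xi_i|))^q$. For a small $\eta>0$, we distinguish three cases and use \eqref{scal}.
\begin{itemize}
\item If $h_i>1/\eta$ and $|\xi_i|\le\eta h_i$, then $\mu_i\le\frac12$ and $\bar v\ge v_i/n\gtrsim\eta^{-q}$. We fix $\eta$ so small that this implies $\frac b2\bar v\ge2/q$.
\item If $h_i>1/\eta$ and $|\xi_i|>\eta h_i$, then $\tilde M\lesssim\mu_ih_i$. Hence $\qv[\log\tilde M]\gtrsim\tau s_i\xi_i^2/h_i^2\gtrsim\eta^{2-q}$.
\item If $h_i\le1/\eta$, then $\tau^{1/p}/\tilde M$ is bounded below by a positive constant.
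\end{itemize}
A large $K$ handles the last two cases, which proves the claim.

Let $H=\log m-K\log\tilde M$. Now $\log m$ is a convex function of $(\log m_i)_i$ with gradient $(m_i/m)_i$. So \eqref{dm} gives $\dr[\log m]\ge\frac b2\bar v-1/q$ and $\qv[\log m]\le b^2\bar v$. Thus
\[
\dr[H]\ge\Xi-1/q\ge\Xi/2\ge1/q,\qquad\qv[H]\le C\,\Xi .
\]
The martingale part of $H$ is therefore negligible compared with its accumulated drift, and $\liminf H/\ell\ge1/q$ on $\{\zeta=T\}$. On $\mathcal B$ the path of $m$ is bounded, so $\tilde M=O(\tau^{1/(2qK)})$. The second bound in Proposition~\ref{short} now gives $a^*>0$.

\medskip\noindent\textbf{2. We have $a^*\ge1/p$ on $\mathcal B$.}
Fix a rational $a\in(0,1/p)$. On $\mathcal B\cap\{a<(1+\eps)a^*\}$, Lemma~\ref{avg} applies for all large $\ell$. Since $b\ge1$, we can choose $\vartheta\in(0,1)$ with $a<(1-\vartheta)b/p$. By \eqref{dm} and $\frac12b^2v_*=b/p$,
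\[
\dr[(1+R_i)^\vartheta]\le\vartheta R_i(1+R_i)^{\vartheta-1}\Big(a-(1-\vartheta)\frac bp\,\frac{R_i}{1+R_i}\Big)+CJ\le C+CJ .
\]
So, for a suitable constant $C_1$, the process $H=\sum_i(1+R_i)^\vartheta-C_1\Psi$ eventually satisfies $H\ge-C$ and $\dr[H]\le C$. Given $\eta>0$ and a large constant $C_2$, the process $\tau^\eta(H+C_2)$ is eventually nonnegative with nonpositive drift. By \eqref{conv} it is bounded. Hence $m=O(\tau^{a-\eta/\vartheta})$ for every $\eta>0$, which means $a^*\ge a$.

We have shown that $a^*\ge\min\{1/p,(1+\eps)a^*\}$ almost surely on $\mathcal B$. Since $a^*>0$, this forces $a^*\ge1/p$.

\medskip\noindent\textbf{3. The event $\mathcal B$ is null.}
By Step~2, on $\mathcal B$ Lemma~\ref{avg} applies with $a=1/p$ for all large $\ell$. For this $a$, $R_i$ is a multiple of $(\mu_i\tau^{-1/p})^{-b}$. By Lemma~\ref{basic}(c), almost surely on $\mathcal B$ there is an $i$ with $R_i\to\infty$.

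Fix $i$ and write $R=R_i$. Since $b\ge1$, \eqref{dm} gives
\[
\dr[\log R]=\frac{1-b}p+\frac b2(v_i-v_*)\le\frac{bJ}{2R}.
\]
For $R\ge1$, It\^o's formula and Lemma~\ref{avg} yield
\[
\dr[\log R-R^{-1/2}]\le\frac{3bJ}{4R}-\frac{b^2v_i}{8R^{1/2}},\qquad \dr[\Psi/R]\ge\frac{J-C(1+v_i)}R .
\]
In the second inequality, the covariation of $\Psi$ and $\log R$ is at most $b(v_i\qv[\Psi])^{1/2}$, and Young's inequality absorbs it into $C^{-1}\qv[\Psi]+Cv_i$. Therefore $H=\log R-R^{-1/2}-b\Psi/R$ satisfies
\[
R\,\dr[H]\le-\frac b4J-\frac{b^2}8R^{1/2}v_i+C(1+v_i).
\]
Since $v_*\le v_i+J/R$, the last term is at most $C(v_i+J/R)$. So $\dr[H]\le0$ for large $R$. By \eqref{conv}, $H$ has a finite limit almost surely on $\mathcal B\cap\{R\to\infty\}$. But $H\to\infty$ on this event. The event is therefore null for every $i$, and $\Q(\mathcal B)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pin}(ii)]
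Here $b<1$. Choose $\eta>0$ so small that $a=b/p+2\eta$ satisfies $a\le1/p$ and $a<(1+\eps)(b/p-\eta)$. Let $H=\log(m_1\tau^{-b/p})$. By \eqref{dm},
\[
\dr[H]=\tfrac b2(v_1-v_*),\qquad\qv[H]=b^2v_1 .
\]
For large $\ell_0$, let $\mathcal A$ be the event that, at logarithmic time $\ell_0$, we have $\mu\in\Delta$, $|H|<1$, and $\mu_i>1/n$ for all $i\ge2$. The condition $|H|<1$ confines $\mu_1$ to an interval of numbers of order $\tau^{1/(bp)}$. So these conditions define a nonempty open subset of $\Delta$, and $\Q(\mathcal A)>0$ by Lemma~\ref{basic}(a). We condition on $\mathcal A$.

Let $\varsigma\le\infty$ be the first $\ell\ge\ell_0$ at which $|H|\ge\eta\ell$, or $\mu_i\le1/(2n)$ for some $i\ge2$. Before $\varsigma$ we have
\begin{equation}\label{corr}
\tau^{b/p+\eta}\le m_1\le\tau^{b/p-\eta},\qquad m\le m_1+C\tau^{1/q}.
\end{equation}
In particular, $\mu$ does not reach $\partial\Delta$ at any finite $\ell\le\varsigma$. Since $1/q>b/p$, Lemma~\ref{avg} applies on $[\ell_0,\varsigma)$ if $\ell_0$ is large. On this interval $R_1\ge\tau^{-\eta}$, so
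\[
|v_1-v_*|\le\tau^\eta J\le\dr[\tau^\eta\Psi]+C\tau^\eta .
\]
Localization and $0\le\Psi\le C$ give
\[
\E^\Q\Big[\int_{\ell_0}^\varsigma|v_1-v_*|\,d\ell\ \Big|\ \mathcal A\Big]\le Ce^{-\eta\ell_0}.
\]
Represent the martingale part of $H$ after $\ell_0$ as a time change of a Brownian motion $\tilde B$. When the last integral is at most one, we have, for $\ell\le\varsigma$,
\[
|H|\le1+\frac b2+\sup\big\{|\tilde B(s)|:s\le b^2(v_*\ell+1)\big\}.
\]
By the law of large numbers for $\tilde B$, the probability that the right side reaches $\eta\ell$ for some $\ell\ge\ell_0$ tends to zero as $\ell_0\to\infty$. By Doob's inequality and $A_{ii}\le C$, the probability that some $\mu_i$ with $i\ge2$ falls to $1/(2n)$ is at most $Ce^{-\ell_0}$. Hence $\Q(\varsigma=\infty\mid\mathcal A)>0$ for large $\ell_0$.

On $\mathcal A\cap\{\varsigma=\infty\}$ we have $\zeta=T$. By \eqref{corr}, $m\to0$, so $Y(T)=\kappa$ by Proposition~\ref{short}. Finally, $\mu_1^b\asymp\tau^{1/q}/m_1\le\tau^{1/p-\eta}\to0$.
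\end{proof}

\subsection{Mean field equilibrium}
We first record that the Markov plan satisfies \eqref{crit} when $q\le0$ and $q<p$. Indeed, on the event in \eqref{crit}, the bound \eqref{ub} gives $\zeta=T$ and $\liminf\mu_i\tau^{-1/k}>0$ for every $i$. Since $\max(p,k)=k$, Lemma~\ref{basic}(c) shows that this event is null.

\begin{proof}[Proof of Theorem~\ref{main}]
\textbf{1. The case $q\le p/2$.}
The Markov plan satisfies \eqref{crit}, by the preceding observation if $q\le0$ and by Theorem~\ref{pin}(i) if $q>0$. By Proposition~\ref{red} it is an equilibrium, and \eqref{ub} gives the strict inequality in the theorem.

Next, let $p>0$ and $q<p$, and put $\vartheta=\min(p,k,\frac12)$. By \eqref{sb}, \eqref{cond} and Lemma~\ref{basic}(b), every equilibrium satisfies $\tau Y\le C\min_i\mu_i^\vartheta$. So every equilibrium is absorbed. When $\sigma$ does not depend on $y$, uniqueness now follows from Proposition~\ref{cauchy}.

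\medskip\noindent\textbf{2. The case $p/2<q<p$.}
An equilibrium would be absorbed, as just shown. By Theorem~\ref{pin}(ii), it would violate \eqref{crit}.

\medskip\noindent\textbf{3. The case $q\ge p$.}
Either $p\le1$, and then we put $\vartheta=\frac12$; or $q>p>1$, and then we put $\vartheta=(p-1)/(q-1)$. In both cases $\vartheta\in(0,1)$. For $0<\eta<1$, let
\[
f(x)=\frac{\kappa}{2n}(1-x^{1-\vartheta})-\eta\log x,\qquad g=-f',\qquad\psi=\kappa-\sum_if(\mu_i)-K\tau .
\]
Uniformly in $\eta$ and $x\in(0,1)$, we have $x^{-\vartheta}\lesssim g(x)\lesssim1/x$ and $0\le f''(x)\le g(x)/x$. For $\xi=\bar D\psi$, this gives $|\xi_i-g(\mu_i)|\le C$, and so $1+|\xi_i|\gtrsim g(\mu_i)$. Since $q\ge p$, we have $s_i\le2+\mu_i^{-p}(1+|\xi_i|)^{-q}$. Hence
\[
A_{ii}f''(\mu_i)\lesssim1+\mu_i^{1-p}g(\mu_i)(1+|\xi_i|)^{-q}.
\]
If $p\le1$, the last term is at most $C(\mu_ig(\mu_i))^{1-p}\le C$. If $q>p>1$, it is at most $C\mu_i^{1-p}g(\mu_i)^{1-q}\le C\mu_i^{1-p+\vartheta(q-1)}=C$. So $\cN_y\psi\le0$ for a constant $K$ that depends on neither $\eta$ nor $T$. We apply Lemma~\ref{comp}(a) and let $\eta\downarrow0$. This shows that every plan satisfies
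\[
Y(t)\ge\kappa/2-K(T-t)\qquad(t<\zeta).
\]

Suppose that the plan is an equilibrium, and let $T_1=(T-\kappa/(4K))^+$. On $\{\mu(T_1)\in\Delta\}$ we have $Y(T)\ge\kappa/4$. By \eqref{crit}, $\mathcal S$ occurs almost surely on this event, and so $Y(T_1)=\kappa$ there. Thus $Y(T_1)=\kappa$ holds $\PP$-almost surely. If $T_1>0$, the restriction to $[0,T_1]$ is again a plan that satisfies \eqref{crit}. After finitely many repetitions we reach $Y(0)=\kappa$.

It follows that $Y\equiv\kappa$ and $\xi=0$, and \eqref{cond} gives $\Q(\mathcal S)=1$. But $\xi=0$ implies $s_i\ge\mu_i^{-p}$, so $\Q(\mathcal S)<1$ by Lemma~\ref{basic}(b). This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{self}]
For $T_1\in[0,T]$, follow the Markov plan with horizon $T_1$, and then take $Y=\kappa$ and $\xi=0$ on $[T_1,T]$. The argument in Step~3 of the proof of Proposition~\ref{cauchy} shows that this is a plan. Its first part satisfies \eqref{crit} at time $T_1$, by the observation at the start of this subsection. After $T_1$ the variances $\hat s_i$ are bounded, because $p=0$. So under $\Q$, weights that are in $\Delta$ at time $T_1$ remain in $\Delta$. Hence \eqref{crit} holds at time $T$, and the plan is an equilibrium with cost $u(T_1,\mu(0))$.

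By continuity in $T_1$, these costs cover $[u(T,\mu(0)),\kappa]$, which is nondegenerate by \eqref{ub}. The choice $T_1=0$ is indexing. For it, $\E[\Lambda(T)]=\Q(\mathcal S)=1$. The supermartingale property of $LV$ then forces every admissible wealth with $V(0)=X(0)$ and $V(T)\ge X(T)$ to satisfy $V(T)=X(T)$, so there is no relative arbitrage. The last assertion follows from Proposition~\ref{cauchy}, since every plan costs at most $\kappa$.
\end{proof}

\end{document}
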